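# The Minimax Cost of Keeping the Quasi-Newton Equation in Wolfe Line Search Methods, and a Three-Term Conjugate Gradient Method That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong and Han designed three-term conjugate gradient directions that satisfy the quasi-Newton equation except at restarts and truncations. We determine how closely a method can keep this equation and still make progress on nonconvex functions. Let the relative residual of the equation at iteration $k$ be at most $\delta_k\in[0,1]$, with $\delta_1=1$, apart from $M$ iterations that the method may choose as it runs. Consider deterministic direction rules in two variables, worst-case Wolfe steps with Armijo constant $\rho\le1/2$, gradient Lipschitz constant $L\ge1$ and initial gap $\Delta$. The best possible guarantee for the smallest squared gradient norm after $N\ge M$ iterations is of order $L\Delta/(M+\sum_{k\le N}\delta_k)$. The lower bound allows unlimited memory and arbitrary use of the tolerances. The upper bound holds in every dimension and is attained by the Dong–Han direction, with a tilt in place of its safeguards. If $\sum\delta_k<\infty$ and $\rho<1/2$, every such rule of conjugate gradient type can fail on a function of three variables with Lipschitz gradient and bounded level set.

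**Key words:** *three-term conjugate gradient method, quasi-Newton equation, conjugacy condition, Wolfe conditions, minimax lower bound*

**Mathematics Subject Classification:** *65K05, 90C53, 90C60*

## 1 Introduction

Consider the minimization of a function $f:\mathbb R^n\to\mathbb R$ with Lipschitz gradient by an iteration
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad k\ge1.$$
Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. The steplength $\alpha_k>0$ satisfies the Wolfe conditions with constants $0<\rho<\sigma<1$:
$$f_{k+1}-f_k\le\rho\,g_k^Ts_k,\tag{1.1}$$
$$g_{k+1}^Ts_k\ge\sigma\,g_k^Ts_k.\tag{1.2}$$
A quasi-Newton direction carries curvature information through the equation
$$d_k^Ty_{k-1}=-g_k^Ts_{k-1}.\tag{1.3}$$

Dong and Han [7] observe that truncation makes the modified Dai–Liao method give up (1.3) too often. They therefore switch between two three-term conjugate gradient (CG) directions, both of which satisfy it. Their algorithms still abandon (1.3) at restarts and truncations. We ask how far this remaining loss can be reduced by any choice of directions.

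A *rule* is a deterministic map from the history $(x_i,f_i,g_i)_{i\le k}$ to a direction $d_k$ with $g_k^Td_k<0$. As in [7], a *run* may use any steplengths satisfying (1.1) and (1.2). Define the residual
$$r_k=\frac{|d_k^Ty_{k-1}+g_k^Ts_{k-1}|}{\|d_k\|\,\|y_{k-1}\|},\qquad k\ge2.$$
Fix tolerances $\delta_k\in[0,1]$, with $\delta_1=1$. An index $k\ge2$ is *exceptional* if $r_k>\delta_k$.

Let $\mathcal F_n(L,\Delta)$ be the class of functions on $\mathbb R^n$ with $L$-Lipschitz gradient, $f(x_1)-\inf f\le\Delta$, and bounded level set $\{f\le f(x_1)\}$. A rule is *$(\delta,M)$-admissible* if no run on a function in any of these classes has more than $M$ exceptional indices. The tolerances describe small modifications of (1.3), and $M$ counts safeguards triggered by the data.

The closest earlier results are of two kinds.

- Exact conjugacy can prevent convergence. This was shown by Powell [12], and for BFGS also by Dai [3] and Mascarenhas [10]. Dai et al. [4] showed that Polak–Ribière-type methods need a bounded level set. Recently, Diao [6] gave one planar function, bounded below but with unbounded level set, that defeats all exactly conjugate methods. In our terms these examples have no tolerances and no exceptions.
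- Tilting a direction towards $-g_k$ is a known remedy; see, for example, [13]. With tilts of size $\delta_k$, Zoutendijk's argument [11] bounds the smallest squared gradient norm by $O(L\Delta/\sum\delta_k^2)$. The general oracle lower bound [2], of order $L\Delta/N$ in high dimension, does not depend on the tolerances.

We prove that for admissible rules in the plane, with $L\ge1$, $\rho\le1/2$ and $M\le N$, the best guarantee for $\min_{k\le N+1}\|g_k\|^2$ is of order
$$\frac{L\Delta}{S},\qquad S=M+\sum_{k=1}^N\delta_k.\tag{1.4}$$
Thus iterations that keep (1.3) exactly add nothing to the order of the worst-case guarantee. For rules of CG type, with $n\ge3$ and $\rho<1/2$, we also prove that global convergence on bounded level sets is achievable exactly when $\sum\delta_k=\infty$.

Call a step *exact* if $g_{k+1}^Ts_k=0$. Our lower bounds use only exact steps satisfying (1.1). They therefore hold under the strong Wolfe conditions for every $\sigma$, and with (1.3) replaced by pure conjugacy or any Dai–Liao condition [5]. Unlike the example in [6], our functions are only claimed to be $C^{1,1}$, and the steps need not be first local minimizers.

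Section 2 presents the algorithm and Section 3 proves its rate. Section 4 gives the matching lower bound. Section 5 treats infinite runs in a bounded level set, and Section 6 concludes.

## 2 A Tilted Two-Side CG Algorithm

For a descent direction, (1.2) gives $s_k^Ty_k>0$. Put
$$\gamma_k=\frac{s_k^Ty_k}{\|y_k\|^2},\qquad \theta_k=\frac{g_{k+1}^Ts_k}{s_k^Ty_k},\qquad t_k=\begin{cases}-1,&\gamma_k\ge1,\\ 1-\gamma_k,&\gamma_k<1,\end{cases}$$
and
$$p_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{s_k^Ty_k}s_k+t_k\theta_ky_k-\Big(1+\frac{t_k}{\gamma_k}\Big)\theta_ks_k.\tag{2.1}$$
This is the two-side direction (4.6) of [7], with the Hestenes–Stiefel parameter in place of its positive part. We use it without restart or truncation.

**Algorithm 2.1.**

**Step 1.** Choose $x_1$ and numbers $\tau_k\in[0,1]$ with $\tau_1=1$. Set $d_1=-g_1$ and $k=1$. If $g_1=0$, stop.

**Step 2.** Take a step satisfying (1.1) and (1.2). If $g_{k+1}=0$, stop.

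**Step 3.** Compute $p_{k+1}$ by (2.1) and set
$$d_{k+1}=p_{k+1}-\tau_{k+1}\frac{\|p_{k+1}\|}{\|g_{k+1}\|}\,g_{k+1}.$$
Increase $k$ by one and go to Step 2.

Let $c_k$ and $\hat c_k$ be the cosines of the angles that $d_k$ and $p_k$, respectively, make with $-g_k$.

**Lemma 2.2.** *Algorithm 2.1 generates descent directions, and for $k\ge2$,*
$$g_k^Tp_k\le-\tfrac34\min\{1,\gamma_{k-1}\}\|g_k\|^2,\qquad r_k\le\tau_k,\qquad c_k\ge\tfrac12(\hat c_k+\tau_k).$$

*Proof.* Suppose that $d_k$ is a descent direction, and drop the indices in (2.1). Direct computation gives $p^Ty=-g^Ts$ and
$$g^Tp=-\|g\|^2+(1+t)\theta\,g^Ty-(\gamma+t)\theta^2\|y\|^2.\tag{2.2}$$
If $\gamma\ge1$, this is at most $-\|g\|^2$. If $\gamma<1$, then $\gamma+t=1$, and completing the square gives $g^Tp\le-(\gamma-\gamma^2/4)\|g\|^2$. This proves the first inequality.

Since $g^Tp<0$, the new direction $d$ satisfies $\|p\|\le\|d\|\le2\|p\|$. The other two inequalities follow from
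$$|d^Ty+g^Ts|\le\tau\|p\|\|y\|,\qquad -g^Td=(\hat c+\tau)\|g\|\|p\|.\qquad\square$$

**Remark 2.3.** Some dependence of the descent constant on $\gamma$ is unavoidable. In one variable, (1.3) forces $d_k=-\gamma_{k-1}g_k$, which is $-g_k/2$ for $f(x)=x^2$. The descent constant $1$ stated in [7, Lemma 2.6 and Theorem 4.3] therefore does not hold in general. We use no theorem of [7].

## 3 Convergence Analysis

The upper bound needs neither a bounded level set nor a uniform descent constant.

**Assumption 3.1.** The gradient of $f$ is $L$-Lipschitz with $L\ge1$, and $f(x_1)-\inf f\le\Delta<\infty$.

The next lemma is a quantitative form of the idea behind Property $(*)$ of Gilbert and Nocedal [8]: a short step improves the next direction.

**Lemma 3.2.** *Let Assumption 3.1 hold, and let $\|g_k\|,\|g_{k+1}\|\ge\varepsilon>0$ in Algorithm 2.1. If*
$$\|s_k\|\le\lambda:=\frac{(1-\sigma)\varepsilon}{12L},$$
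*then $c_{k+1}\ge2c_k$.*

*Proof.* Drop indices as before. By (1.2),
$$s^Ty\ge(1-\sigma)|g_k^Ts|\ge(1-\sigma)\varepsilon c_k\|s\|.\tag{3.1}$$
Hence $\theta=1+g_k^Ts/s^Ty$ satisfies $|\theta|\le1/(1-\sigma)$. Both $\|y\|$ and $\|s\|$ are at most $L\lambda$, so $|\theta|\|y\|$ and $|\theta|\|s\|$ are at most $\|g\|/12$.

Put $A=\|y\|\|s\|/s^Ty\ge1$. Since $|t|\le1$ and $\gamma+t\ge0$, equations (2.2) and (2.1) give
$$-g^Tp\ge\tfrac56\|g\|^2,\qquad \|p\|\le(1+A)\big(\|g\|+|\theta|\|y\|\big)+|\theta|\|s\|\le\tfrac94A\|g\|.$$
Thus $\hat c_{k+1}\ge1/(3A)$. By (3.1), $1/A\ge(1-\sigma)\varepsilon c_k/(L\lambda)=12c_k$. Lemma 2.2 completes the proof. $\square$

**Theorem 3.3.** *Under Assumption 3.1, every run of Algorithm 2.1 with at least $N$ steps satisfies*
$$\min_{k\le N+1}\|g_k\|^2\le\frac{48\,L\Delta}{\rho(1-\sigma)\sum_{k=1}^N\tau_k}.$$

*Proof.* We may assume that $\varepsilon=\min_{k\le N+1}\|g_k\|>0$. Let $J=\{k\le N:\|s_k\|>\lambda\}$. By (1.1),
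$$\rho\varepsilon\lambda\sum_{k\in J}c_k\le\Delta.$$
By Lemma 3.2, $2c_k\le c_{k+1}+2c_k\mathbf 1_{k\in J}$ for every $k\le N$. Summing and using $c_{N+1}\le1=c_1$, we obtain
$$\frac12\sum_{k=1}^N\tau_k\le\sum_{k=1}^Nc_k\le2\sum_{k\in J}c_k\le\frac{24L\Delta}{\rho(1-\sigma)\varepsilon^2}.\qquad\square$$

## 4 A Matching Lower Bound for All Rules

We choose iterates, values and gradients in response to the rule, and interpolate them afterwards. Mascarenhas [10] also uses Whitney extension to realize a prescribed run.

We need the following form of the Whitney–Glaeser theorem [9]; see also [1]. Suppose that values and gradients prescribed on a subset of $\mathbb R^n$ satisfy, for all pairs of its points,
$$\|g_i-g_j\|\le A\|x_i-x_j\|,\qquad |f_i-f_j-g_j^T(x_i-x_j)|\le A\|x_i-x_j\|^2.\tag{4.1}$$
Then they are attained by a function on $\mathbb R^n$ with $C_nA$-Lipschitz gradient, where $C_n$ depends only on $n$.

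**Lemma 4.1.** *Let $A,D\ge1$. Suppose that finitely or infinitely many triples $(x_k,f_k,g_k)$ satisfy (4.1), $\|g_k\|\le A$ and $f_1-D\le f_k\le f_1$. Then they are attained by a function $f$ with $CA$-Lipschitz gradient and $f_1-\inf f\le CAD$, where $C$ depends only on $n$. Every point of $\{f\le f_1\}$ lies within distance $\sqrt D$ of some $x_k$.*

*Proof.* Prescribe also the value $f_1+1$ and the gradient $0$ at all points whose distance from $\{x_k\}$ is at least $\sqrt D$. For such a point and an $x_k$ at distance $R\ge\sqrt D$, the left sides in (4.1) are at most $A\le AR$ and $D+1+AR\le3AR^2$, respectively. Hence an extension with $3C_nA$-Lipschitz gradient exists.

Every remaining point is within $\sqrt D$ of some $x_k$. There $f\ge f_k-A\sqrt D-\frac32C_nAD$. $\square$

The next lemma gives two ways to control the turn that follows an exact step. Let $u$ be a unit descent direction for $g$, and write
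$$g=\|g\|(-\sin\chi\,u+\cos\chi\,v),\qquad 0<\chi\le\pi/2,$$
where $v$ is a unit vector orthogonal to $u$. We choose the next gradient $g'$ by one of two moves.

- **Raise**, with a chosen angle $\vartheta\in(0,1/2]$. Put $g'=\|g\|(\cos\chi+\sin\chi\cot\vartheta)\,v$. Then $\|g\|\le\|g'\|\le(1+\chi/\vartheta)\|g\|$.
- **Flip**, when $\|g\|\ge1$. Put $g'=-v$, and define an acute angle $\vartheta$ by $\tan\vartheta=\|g\|\sin\chi/(1+\|g\|\cos\chi)$. Then $\chi/2\le\vartheta<\chi$.

Repeated flips with unit gradients and zero residuals give the orbit of [6].

**Lemma 4.2.** *After either move, let $u'\in\operatorname{span}\{u,v\}$ be a unit descent direction for $g'$ with $|u'^T(g'-g)|\le\delta\|g'-g\|$. If $2\delta<\vartheta$, then the angle $\varphi$ between $u$ and $u'$ satisfies $|\varphi-\vartheta|\le2\delta$.*

*Proof.* In both cases $g'-g$ is orthogonal to $\cos\vartheta\,u-\sin\vartheta\,g'/\|g'\|$. By descent, $u'=\cos\varphi\,u-\sin\varphi\,g'/\|g'\|$ with $0<\varphi<\pi$. Hence $|\sin(\varphi-\vartheta)|\le\delta$. Since $-\vartheta<\varphi-\vartheta<\pi-\vartheta$ and $\arcsin\delta\le2\delta<\vartheta<\pi/2$, we get $|\varphi-\vartheta|\le\arcsin\delta$. $\square$

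These moves control the rule only while its residuals are small. With one exception it can turn back towards earlier iterates, where (4.1) could fail. The following construction then holds it in a quadratic valley until it points forward again.

**Proposition 4.3.** *There are absolute constants $A$ and $C$ with the following property. For every rule in $\mathbb R^2$ and all tolerances, there is an infinite sequence $(x_k,f_k,g_k)$ that follows the directions of the rule, satisfies (4.1), and has*
$$g_{k+1}^Ts_k=0,\qquad f_{k+1}-f_k=\tfrac12g_k^Ts_k,\qquad \tfrac12\le\|g_k\|\le A.\tag{4.2}$$
*If $M_N$ denotes the number of exceptional indices up to $N$, then for every $N$,*
$$f_1-f_{N+1}\le C\Big(M_N+\sum_{k=1}^N\delta_k\Big).\tag{4.3}$$

*Proof.* Put $u_k=d_k/\|d_k\|$ and $\chi_k=\arcsin(-g_k^Tu_k/\|g_k\|)$. Let $\varphi_k$ be the angle between $u_{k-1}$ and $u_k$. After an exact step, $\sin\chi_k=\sin\varphi_k$, so $\chi_k\le\varphi_k$.

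Let $e_1,e_2$ be the standard basis and $\omega=\pi/24$. Note that $\cot\omega<1/\sin\omega<8$. A *long step* is $s_k=400u_k$. The values $f_k$ are always defined by (4.2), starting from $f_1=0$.

**Phase 1. (Valleys)** A valley is given by orthonormal vectors $a,b$ and a number $\lambda>0$. We call $a$ its axis. Its gradients have the form
$$g_k=\lambda(-a+\xi_kb),\qquad|\xi_k|\le\cot\omega.\tag{4.4}$$
If $u_k$ is within angle $\omega$ of $a$, the valley ends. Otherwise we take the *valley step*
$$\xi_{k+1}=\frac{a^Tu_k}{b^Tu_k},\qquad s_k=\frac{\xi_{k+1}-\xi_k}{b^Tu_k}\,u_k.$$
Descent means that $a^Tu_k>\xi_kb^Tu_k$. Hence $u_k\ne-a$, so $b^Tu_k\neq0$, and the steplength is positive.

If $a^Tu_k>0$, the angle condition gives $|\xi_{k+1}|\le\cot\omega$. If $a^Tu_k\le0$, descent gives $|\xi_{k+1}|<|\xi_k|$. Thus (4.4) persists, and every valley step has $|b^Tu_k|\ge\sin\omega$.

The data in one valley come from exact minimization of a single quadratic
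$$\lambda\big(-a^Tx+\tfrac12(b^Tx-\text{const})^2\big)+\text{const}.\tag{4.5}$$
Each valley step lowers $f$ by $\lambda(\xi_{k+1}-\xi_k)^2/2\le128\lambda$, and its $y_k$ is parallel to $b$. Consequently,
$$r_k\ge\sin\omega\quad\text{for every valley step except the first in its valley.}\tag{4.6}$$

**Phase 2. (The run)** Start with $g_1=-e_1$ and cycle through three stages. Any stage may last forever.

1. *Main valley.* Use the valley with $a=e_1$, $b=e_2$ and $\lambda=1$ until it ends.

2. *Zigzag.* Take long steps, choosing the new gradients by raises and flips alternately, starting with a raise. A raise at step $k$ uses
$$\vartheta=\max\Big\{\frac{\chi_k}{96},\ \min\big\{10(\delta_{k+1}+\delta_{k+2}),\tfrac12\big\}\Big\}.$$
The zigzag ends as soon as the rule returns a direction $u_k$ at angle greater than $2\omega$ from $e_1$.

3. *Side valley.* At that moment $g_k\perp u_{k-1}$, so $-g_k$ is within $2\omega$ of $\pm e_2$. Take $a=(e_1\pm e_2)/\sqrt2$ with the same sign. The angle between $-g_k$ and $a$ is at most $\pi/3$, so (4.4) holds with $\|g_k\|/2\le\lambda\le\|g_k\|$. When this valley ends, with a direction $u$, take a long step and choose the gradient $-e_1+(e_1^Tu/e_2^Tu)e_2$. This gradient satisfies (4.4) for a new main valley.

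Before each raise the gradient norm lies in $[1,8]$, and after it in $[1,776]$. Hence (4.2) holds with $A=6400$, and $\lambda\le A$ in every valley.

**Phase 3. (Interpolation conditions)** Two points of one valley satisfy (4.1) by (4.5). Any other pair $i<j$ is separated by $m\ge1$ long steps and at most $2m$ stretches of valley steps.

A long step makes an angle less than $\pi/3$ with $e_1$. It increases $e_1^Tx$ by at least $200$ and lowers $f$ by at most $200A$.

Suppose that a valley stretch lowers $f$ by $F$ and changes $\xi$ to $\xi'$. By (4.5), its displacement is
$$\Big(\frac F\lambda+\frac{\xi'^2-\xi^2}2\Big)a+(\xi'-\xi)b.$$
It therefore increases $e_1^Tx$ by at least $F/(2A)-48$.

Let $F$ now denote the total decrease in all these stretches. Then
$$\|x_j-x_i\|\ge100m+\frac F{2A}\ge\max\Big\{100,\ \frac{f_i-f_j}{2A}\Big\}.$$
Together with $\|g_i\|,\|g_j\|\le A$, this gives (4.1).

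**Phase 4. (The decrease)** Put $q_k=1$ if $k$ is exceptional and $q_k=\delta_k$ otherwise. A *block* consists of a raise at step $k$ and the following flip, if that flip takes place. Put $W_k=q_{k+1}+q_{k+2}$. We claim that each step $j$ of the block satisfies
$$\varphi_{j+1}\le\chi_k/96+63W_k.\tag{4.7}$$

If $W_k\ge1/20$, the right side exceeds $\pi$. Otherwise neither $k+1$ nor $k+2$ is exceptional, and the raise uses $\vartheta=\max\{\chi_k/96,10W_k\}$. Lemma 4.2 gives
$$\tfrac45\vartheta\le\varphi_{k+1}\le\vartheta+2\delta_{k+1}<\pi/2,$$
so $\chi_{k+1}=\varphi_{k+1}$. The angle of the flip then lies in $[2\vartheta/5,\varphi_{k+1})$ and exceeds $2\delta_{k+2}$. Lemma 4.2 gives $\varphi_{k+2}\le\vartheta+2W_k$. This proves (4.7).

Fix $N$ and put $W=\sum_{k\le N+2}q_k\ge1$. For one zigzag, let $\Phi$ be the sum of $\varphi_{j+1}$ over its steps $j\le N$. Let $B$ be the sum of $W_k$ over its blocks with $k\le N$. Summing (4.7) yields
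$$\Phi\le\tfrac1{48}\big(\tfrac\pi2+\Phi\big)+126B,\qquad\text{so}\qquad\Phi\le\tfrac\omega2+130B.$$
These steps lower $f$ by at most $200A\sum\chi_j\le200A(\pi/2+\Phi)=O(1+B)$.

If the last step of the zigzag has index at most $N$, the direction has turned by more than $\omega$. In that case $B\ge\omega/260$. The numbers $B$ of all zigzags sum to at most $2W$. Hence the first $N$ steps meet $O(W)$ zigzags, and their total decrease is $O(W)$.

These steps also meet only $O(W)$ valleys. By (4.6), they include $O(W)$ valley steps. Each valley step, and each exit from a side valley, lowers $f$ by $O(1)$. Since $W\le2+M_N+\sum_{k\le N}\delta_k$ and $\delta_1=1$, we obtain (4.3). $\square$

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let $\rho\le1/2$, $L,\Delta>0$, $N\ge1$ and $M\ge0$, and define $S$ by (1.4). Every rule in $\mathbb R^2$ has a run on some $f\in\mathcal F_2(L,\Delta)$ in which*
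$$\|g_k\|^2\ge c\,L\Delta/S$$
*for every $k\le N+1$ that is preceded by at most $M$ exceptional indices. The steps leading to these iterates are exact.*

*Proof.* For $\alpha,\beta>0$, consider the scaling $(x,f,g)\mapsto(\alpha x,\beta\alpha^2f,\beta\alpha g)$, with the origin at $x_1$. It preserves (1.1), exactness and the residuals after exact steps. Apply Proposition 4.3 to the rule obtained by showing the given rule the scaled history.

Let $N'\le N$ be the largest index with $M_{N'}\le M$. By Lemma 4.1, the first $N'+1$ unscaled triples are attained by a function in $\mathcal F_2(C_1,C_2S)$, where $C_1$ and $C_2$ are absolute. These constants do not depend on $\alpha$ or $\beta$. We may therefore choose from the outset
$$\beta=L/C_1,\qquad \alpha^2=\Delta/(\beta C_2S).$$

The scaled function lies in $\mathcal F_2(L,\Delta)$, and (4.2) gives the Wolfe conditions. For $k\le N'+1$,
$$\|g_k\|^2\ge\frac{\beta^2\alpha^2}4=\frac{L\Delta}{4C_1C_2S}.$$
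If $N'<N$, then $N'+1$ is the $(M+1)$st exceptional index, so the statement concerns no later iterate. $\square$

**Corollary 4.5.** *Let $\rho\le1/2$, $L\ge1$ and $0\le M\le N$. Then*
$$c\,\frac{L\Delta}S\ \le\ \inf_{\text{rules}}\ \sup_{f,\ \text{runs}}\ \min_{k\le N+1}\|g_k\|^2\ \le\ \frac{96}{\rho(1-\sigma)}\,\frac{L\Delta}S.$$
*The infimum is over $(\delta,M)$-admissible rules in $\mathbb R^2$, and the supremum is over runs on functions in $\mathcal F_2(L,\Delta)$.*

*Proof.* The lower bound is Theorem 4.4. For the upper bound, use Algorithm 2.1 with $\tau_k=1$ for $k\le M+1$ and $\tau_k=\delta_k$ otherwise. It is admissible by Lemma 2.2, and $\sum_{k\le N}\tau_k\ge S/2$. Apply Theorem 3.3. $\square$

**Remark 4.6.** The corollary extends to every $n\ge2$ for rules with $d_k\in\operatorname{span}\{g_1,\dots,g_k\}$. To see this, add $\frac L2\|x'\|^2$ in the extra variables $x'$, started at zero.

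Two special cases show the cost of (1.3) as $\varepsilon\to0$. With a constant tolerance $\delta>0$ and $M=0$, guaranteeing some $\|g_k\|\le\varepsilon$ takes $\Theta(L\Delta/(\delta\varepsilon^2))$ iterations. With $\delta_k=0$ for $k\ge2$, a method must be allowed $\Omega(L\Delta/\varepsilon^2)$ exceptions, however many iterations it takes. Up to a constant, this is the whole iteration bound of steepest descent.

## 5 A Variant with a Fixed Bounded Level Set

The level sets in Section 4 grow with $N$. The convergence theorems of [7] concern an infinite run in one bounded level set, which requires a different construction.

A rule is *of CG type* if $d_1=-g_1$ and $d_{k+1}\in\operatorname{span}\{g_{k+1},d_k\}$ after every exact step. Algorithm 2.1, both algorithms of [7] and all two-term CG methods have this form.

Write the points of $\mathbb R^3$ as $(\xi,Z)$, with abscissa $\xi$ and $Z=(z,w)$. A search line with direction $\pm(1,m)$ is the graph of an affine map $Z(\xi)=(z(\xi),w(\xi))$ with slope $m=(m^z,m^w)$. An exact step along it ends with a gradient $(-H^Tm,H)$ for some $H\in\mathbb R^2$.

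**Lemma 5.1.** *Fix $H,H'\in\mathbb R^2$ with $\Lambda=H'^T(H'-H)\ne0$, and let $\eta>0$ be sufficiently small. Suppose that $\|m_-\|,\|m\|\le\eta$, and put*
$$g=(-H^Tm_-,H),\qquad g'=(-H'^Tm,H'),\qquad b=g^T(1,m)\ne0.$$
*Let $0\ne d'\in\operatorname{span}\{(1,m),g'\}$ satisfy $|d'^T(g'-g)|\le\eta|b|\,\|d'\|\|g'-g\|$. Then $d'$ is parallel to some $(1,m')$, and*
$$m'-m=b\big(H'/\Lambda+O(\eta)\big),\qquad b':=g'^T(1,m')=b\big(\|H'\|^2/\Lambda+O(\eta)\big).$$
*The constants depend only on $H$ and $H'$.*

*Proof.* Scale $d'$ to the form $\cos\varphi\,(1,m)+\sin\varphi\,g'$. We have $(g'-g)^T(1,m)=-b$ and $(g'-g)^Tg'=\Lambda+O(\eta^2)$. Hence
$$(\Lambda+O(\eta^2))\sin\varphi=b\cos\varphi+O(\eta|b|).$$
Since $b=O(\eta)$, it follows that $t=\tan\varphi=b(1/\Lambda+O(\eta))$. The claims now follow from
$$m'-m=t\,\frac{H'+(H'^Tm)m}{1-tH'^Tm},\qquad b'=H'^T(m'-m).\qquad\square$$

**Theorem 5.2.** *Let $\rho<1/2$, $n\ge3$ and $M\ge0$.*

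*(i) If $\sum\delta_k=\infty$, Algorithm 2.1 with $\tau_k=\delta_k$ is $(\delta,M)$-admissible. Under Assumption 3.1, each of its infinite runs satisfies $\liminf\|g_k\|=0$.*

*(ii) If $\sum\delta_k<\infty$, every $(\delta,M)$-admissible rule of CG type has an infinite run with exact steps and $\inf\|g_k\|>0$, on a function with Lipschitz gradient and bounded level set.*

*Proof.* Part (i) follows from Lemma 2.2 and Theorem 3.3. For (ii), we may take $n=3$, as in Remark 4.6. The iterates will travel back and forth near a segment, as in Powell's planar example [12]. We choose the gradients by feedback to correct the perturbations made by the rule.

**Phase 1. (Parameters)** Fix a small $\kappa>0$ depending only on $\rho$. From now on, all $O(\cdot)$ constants are absolute. For $\varsigma=\pm1$ and $\mu\in\kappa^2\mathbb Z\cap[1/2,2]$, define
$$E_\varsigma=(1,\varsigma\kappa),\qquad H_{\varsigma,\mu}=(1,\varsigma\mu/\kappa).$$
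Number the vectors $H_{\varsigma,\mu}$ by $i=1,\dots,I$, where $I\le4/\kappa^2$.

Choose $0<\eta\le\kappa^8$ so small that Lemma 5.1 applies to all pairs $(E_{\pm1},H_{\varsigma,\mu})$ and $(H_{\varsigma,\mu},E_\varsigma)$, with its $O(\eta)$ terms at most $\kappa^4$. Put
$$h_k=\eta^{-1}\sum_{j\ge1}\delta_j(1+\eta)^{-|k-j|}.$$
This sequence is positive and summable, with $\delta_k\le\eta h_k$ and $h_{k+1}=h_k(1+O(\eta))$. Finally, let $T=\{0\}\cup\{\pm(1-\kappa^2)^j:j\ge0\}$.

On each side $a=\pm1$ we use two kinds of points.

- An *end point* with vector $E_\varsigma$ has abscissa $a/2$ if $\varsigma=1$, and $a(1/2+\eta)$ if $\varsigma=-1$. Its value is $E_\varsigma^TZ$.
- A *middle point* with the $i$th vector $H$ has abscissa $a(1/2-3i\eta)+t$, where $t\in T$ and $|t|\le\eta$. Its value is $t|t|+H^TZ$.

At a point with vector $V$, the gradient is $(-V^Tm,V)$, where $m$ is the slope of the incoming line. Thus every step is exact. All these abscissae are within $\kappa^4$ of $a/2$.

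**Phase 2. (One leg)** A *leg* goes from an end point $x_k$ on side $-a$, through a middle point, to an end point on side $a$. Suppose for now that no index is exceptional and that $\sum_{j\ge k}h_j\le\eta^3$.

Write $h=h_k$. Let $Z(\xi)$ be the search line leaving $x_k$, let $m$ be its slope, and put $b=g_k^T(1,m)$. We maintain the following conditions, with the incoming slope at most $\eta$ in norm:
$$|am^z+h|\le\kappa h,\qquad|ab+2h|\le2\kappa h,\qquad|w(-a/2)|\le h,\qquad|w(a/2)|\le(1-\kappa^3)h.\tag{5.1}$$
In particular $m=O(h)$. Also $ab<0$, so $d_k$ points towards side $a$.

Choose $\mu$ within $\kappa^2$ of $|b|/(h+|m^z|)=1+O(\kappa)$. Let $\varsigma$ be the sign of $w(-a/2)$, with $\varsigma=1$ at zero. Use $H_{\varsigma,\mu}$ at the middle point and $E_\varsigma$ at the new end point. With $P=\mu/\kappa$, the two values of $\Lambda$ are
$$\Lambda_1=P(P\pm\kappa)=P^2(1+O(\kappa^2)),\qquad\Lambda_2=\kappa^2-\mu.$$

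Since $\delta_{k+1}\le\eta|b|$, Lemma 5.1 applies at the middle point. It gives $m'-m=O(\kappa h)$ and $b'=b(1+O(\kappa^2))$. So the rule continues towards the end point, and $\delta_{k+2}\le\eta|b'|$. A second application gives
$$b''=-\frac b\mu(1+O(\kappa^2)),\qquad m''-m=\frac b{\Lambda_1}\Big(H_{\varsigma,\mu}+\frac{1+P^2}{\Lambda_2}E_\varsigma\Big)+O(\kappa^4h).$$
The change of sign from $b$ to $b''$ forces the rule to turn back. By the choice of $\mu$,
$$b''=a(h+|m^z|)+O(\kappa^2h),\qquad (m'')^z=ah+O(\kappa^2h).$$
This gives the first two conditions of (5.1) for the next leg, with $-a$ and $h_{k+2}$ in place of $a$ and $h$.

The second component of $m''-m$ is
$$-\frac{\varsigma b(1+\mu)}{\Lambda_1(P-\kappa)}+O(\kappa^4h)=4a\varsigma\kappa^3h+O(\kappa^4h).$$
Both changes of slope are $O(h)$ and occur within $\kappa^4$ of $a/2$. Hence $Z(a/2)$ changes by $O(\kappa^4h)$, while $w(-a/2)$ changes by $-4\varsigma\kappa^3h+O(\kappa^4h)$. By the choice of $\varsigma$, the new line satisfies
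$$|w(-a/2)|\le(1-3\kappa^3)h,\qquad|w(a/2)|\le(1-\kappa^3+O(\kappa^4))h.$$
These imply the last two conditions of (5.1) for the next leg. All the estimates hold for any offset $|t|\le\eta$.

**Phase 3. (The Armijo condition)** By (5.1) and the definition of the end values,
$$f_k-f_{k+2}=h(1+O(\kappa)).$$
Let $\xi_0$ be the abscissa of the middle point for $t=0$, and put
$$\psi=f_k-(\tfrac12+\rho)h-H_{\varsigma,\mu}^TZ(\xi_0)=O(h/\kappa).$$
Choose $t\in T$ with $t^2\le|\psi|$ and $\big|t|t|-\psi\big|\le2\kappa^2|\psi|$. Since $h\le\eta^3$, we have $|t|\le\eta$. The offset changes $H_{\varsigma,\mu}^TZ$ by $O(\eta h/\kappa)$. Therefore
$$f_k-f_{k+1}=(\tfrac12+\rho+O(\kappa))h,\qquad f_{k+1}-f_{k+2}=(\tfrac12-\rho+O(\kappa))h.$$
On the other hand, $-g_k^Ts_k=(2+O(\kappa))h$ and $-g_{k+1}^Ts_{k+1}=O(\kappa^4h)$. Since $\rho<1/2$, both steps satisfy (1.1) for small $\kappa$.

**Phase 4. (Interpolation conditions)** Each leg lowers $z$ by $h(1+O(\kappa))$, so all the data are bounded. Points that differ in side or vector have abscissae at least $\eta$ apart. Such pairs satisfy (4.1) with a common constant.

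Suppose that $x_i$ and $x_j$, $i<j$, have the same side and the same vector $V$. Then $j\ge i+4$. The $z$-coordinate of a middle point differs from that of the next end point by $O(\kappa^4h)$. It follows that
$$\|x_i-x_j\|\ge z_i-z_j\ge\tfrac12(h_i+h_j).$$
The incoming slopes $m_{i-1}$ and $m_{j-1}$ are $O(h_i)$ and $O(h_j)$. Hence $\|g_i-g_j\|=O(\kappa^{-1})\|x_i-x_j\|$.

Set $t=0$ at end points. Then
$$f_i-f_j-g_j^T(x_i-x_j)=t_i|t_i|-t_j|t_j|+(V^Tm_{j-1})(t_i-t_j).$$
Distinct $t,t'\in T$ satisfy $|t-t'|\ge\kappa^2\max\{|t|,|t'|\}$. The right side is therefore $O(\kappa^{-4})\|x_i-x_j\|^2$. The same holds with $i$ and $j$ exchanged. This proves (4.1).

**Phase 5. (Starting, and exceptional indices)** Take any finite history with distinct points, nonzero gradients and exact steps satisfying (1.1). Extend it by steps to new points, with unit gradients orthogonal to the steps and $f_{j+1}=f_j+\frac12g_j^Ts_j$. Continue until the next index $k\ge2$ satisfies $\sum_{j\ge k}h_j\le\eta^3$.

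Choose $x_k$ on the search ray at distance at least $10$ from all earlier points, and define $f_k$ in the same way. Choose $g_k$ by a raise with $\vartheta=2h$, where $h=h_k$.

After a rigid change of coordinates and a positive affine rescaling of the values, we have
$$x_k=(-\tfrac12,0,0),\qquad f_k=0,\qquad g_k=(-h,1,\kappa),$$
and $d_{k-1}$ is a positive multiple of $(1,h,0)$. The rule is always shown the data in the original units.

Thus $x_k$ is an end point with vector $E_1$. If $k$ is not exceptional, Lemma 4.2 shows that the direction turns towards $-g_k$ by $2h+O(\eta h)$. Hence
$$m^z=-h+O(\kappa^2h),\qquad m^w=O(\kappa h),\qquad b=-2h+O(\kappa^2h).$$
So (5.1) holds with $a=1$. The legs that follow stay within distance $2$ of $x_k$.

If an exceptional index occurs at $k$ or later, begin Phase 5 again from the current history. Its points are distinct: within a sequence of legs the position determines the value, and the values decrease strictly. By Lemma 4.1, every such finite history belongs to a run on a function with Lipschitz gradient and bounded level set. Admissibility therefore allows at most $M$ new beginnings.

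The last sequence of legs is infinite, and its gradients have norm at least $1$ in the rescaled units. Only finitely many points precede it, all at positive distance from it. Thus (4.1) holds for the whole bounded sequence, and Lemma 4.1 supplies the required function. $\square$

## 6 Conclusions

Dong and Han sought to give up the quasi-Newton equation as little as possible. In the setting of Corollary 4.5, the best worst-case guarantee is inversely proportional to the total permitted departure from that equation. No switching strategy or amount of memory improves its order, and a tilted form of their own direction attains it. For rules of CG type in at least three variables, with $\rho<1/2$, a finite total departure cannot ensure convergence even on a bounded level set.

These results concern deterministic rules and worst-case Wolfe steps, and they do not measure typical performance. We leave open the case of randomized rules, and whether Theorem 5.2(ii) holds without the restriction to CG type.
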